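# How Many Dimensions Does a Valid Adversarial Perturbation Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Dohmatob, Guo and Goibert (2022) showed that one direction suffices to push most data out of a compact decision-region. We ask how many directions are needed to push data *into* one, as an attacker must do when the perturbed input has to remain a valid image. For data uniform on $[-1,1]^d$ and arbitrary classifiers, we determine the answer up to absolute constants. For $k\gtrsim\log d$, the best $k$-dimensional subspace chosen without seeing the classifier has worst-case fooling rate $\asymp\min\{1,\varepsilon\sqrt{k/d},k^{3/2}/d\}$ at budget $\varepsilon\ge 1/d$. The best subspace chosen after seeing the classifier has worst-case fooling rate $\asymp\min\{1,k^{3/2}\log d/d\}$ at large budgets. The critical dimensions are therefore $d^{2/3}$ and $(d/\log d)^{2/3}$. The second result is a Kahn–Kalai–Linial theorem with linear subspaces in place of coalitions. Finally, we show that $d^{2/3}(\log d)^{1/3}$ random directions suffice for every isotropic log-concave distribution. No smoothness of the classifier is assumed.

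## 1 Introduction

Many black-box attacks search for adversarial examples in a subspace of small dimension (e.g. Guo et al., 2019). Dohmatob, Guo and Goibert (2022), henceforth DGG, give two explanations for the success of these low-dimensional adversarial perturbations (LDAPs). For smooth classifiers, a subspace works if it is aligned with the gradients. For a compact positive decision-region carrying the uniform measure, a single direction works, because a small translation moves most of the region off itself.

In the second explanation, the attack succeeds by leaving the support of the data. A classifier defeats such an attack by giving every invalid input the label that the attacker is trying to escape. The attacker must then reach a target inside the data domain. This raises the following question.

> What is the smallest dimension $k$ for which every classifier, smooth or not, can be fooled on most inputs along a $k$-dimensional subspace?

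### 1.1 Main contributions

Our results are summarized below and detailed in Section 3.

**– Blind subspaces.** For data uniform on the cube, a uniformly random subspace of dimension $O(d^{2/3})$ fools every classifier on most inputs, with budget $O(\sqrt{d/k})$. No distribution over subspaces does better. We find the order of the fooling rate for all $k\gtrsim\log d$.

**– Informed subspaces.** If the subspace may depend on the classifier, the critical dimension is of order exactly $(d/\log d)^{2/3}$. Below it, a ReLU network of linear size resists every subspace at every budget.

**– Log-concave data.** Up to logarithmic factors, no isotropic log-concave distribution requires more dimensions than the cube.

### 1.2 Literature overview

Fawzi et al. (2016) and DGG derive the effective budget $\varepsilon\sqrt{k/d}$ of a random subspace under curvature or smoothness conditions. Godfrey et al. (2023) confirm this scaling experimentally and derive it for linear models. The isoperimetric bounds of Shafahi et al. (2019) and Mahloujifar et al. (2019) hold for all classifiers, but do not confine the attacker to a fixed subspace. We know of no earlier determination of the critical dimension for arbitrary classifiers on the cube.

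At infinite budget, the fooling rate of a coordinate subspace is the influence of a coalition, in the sense of Ben-Or and Linial (1990). Kahn, Kalai and Linial (1988) proved that some coordinate has influence $\gtrsim\log d/d$, which is sharp for the tribes function. Bourgain et al. (1992) and Keller et al. (2012) give continuous versions. Our informed attack uses the hypercontractive method of these papers and of Benjamini et al. (1999), and our hard classifier is built from tribes. The new points are the passage to general subspaces and the resulting factor $k^{3/2}$.

In convex geometry, Elboim and Klartag (2022) study how long an intersection a large subset of the cube must have with some line. They also face the difficulty that noise pushes points out of the cube. The order $k^{3/2}$ appears as the mean number of facets of the isotropic Poisson zero cell in $\mathbb R^k$ (Kabluchko, 2021). Our upper bounds use a Poisson construction too, but apply to every subspace. Our lower bounds rely on the Gaussian inequality of Neeman (2014). Other borrowed tools are credited where they are used.

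## 2 Preliminaries

**Notations.** We write $Q=[-1,1]^d$ with $d\ge2$, and $1\le k\le d$ throughout. The Euclidean norm is $\|\cdot\|$, and $s\odot z$ is the coordinatewise product. For $J\subseteq[d]$, $\mathbb R^J$ is the corresponding coordinate subspace. The vector $Z$ is standard Gaussian, $\varphi_\sigma$ is the density of $\sigma Z$, and $\Phi$ is the standard normal distribution function. The letters $c,K$ denote positive absolute constants, as do the constants implicit in $\lesssim$ and $\asymp$. The constant $K_\eta$ depends only on $\eta$.

### 2.1 Binary classification and LDAPs

We use the setting of DGG. The input $X$ has law $\mu$, which is uniform on $Q$ except in Section 6 and Appendix E. A classifier is identified with its negative decision-region, a closed set $C\subseteq\mathbb R^d$. For a subspace $V$ and a budget $\varepsilon\in[0,\infty]$, put
$$C_V^\varepsilon=\{x: x+v\in C\text{ for some }v\in V,\ \|v\|\le\varepsilon\},\qquad \mathrm{FR}_C(V;\varepsilon)=\mathbb P(X\in C_V^\varepsilon\mid X\notin C).$$
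Replacing $C$ by $C\cap Q$ can only lower the fooling rate, so we always assume $C\subseteq Q$. This is the same as requiring the adversarial example to be a valid input.

### 2.2 Blind and informed subspaces

**Definition 1.** Let $\mathcal C$ be the family of closed $C\subseteq Q$ with $1/4\le\mu(C)\le3/4$. Define
$$\mathrm{FR}_{\rm blind}(k,\varepsilon)=\sup_\nu\inf_{C\in\mathcal C}\mathbb E_{V\sim\nu}\mathrm{FR}_C(V;\varepsilon),\qquad
\mathrm{FR}_{\rm informed}(k,\varepsilon)=\inf_{C\in\mathcal C}\sup_V\mathrm{FR}_C(V;\varepsilon),$$
where $V$ ranges over $k$-dimensional subspaces and $\nu$ over distributions on them.

In both cases $V$ is common to all inputs, and the perturbation within $V$ is optimized for each input.

## 3 Summary of main results

**High-level overview.** The following heuristic explains the exponent. Add Gaussian noise of size $\sigma$ to each coordinate. Crossing the constant distance to $C$ has probability about $e^{-1/\sigma^2}$. About $\sigma d$ coordinates lie close enough to a face to leave the cube, so staying valid has probability about $e^{-\sigma d}$. A random $k$-dimensional subspace can realize any event of probability $e^{-ck}$. We therefore need
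$$k\gtrsim\min_\sigma(\sigma^{-2}+\sigma d)\asymp d^{2/3}.$$
The converse requires a different argument. We show that, in any subspace, the coordinates of a typical input can be moved by a total of only $O(k^{3/2})$, even if each coordinate is optimized separately.

**Results.** Theorems 1–4 give, for $K\log d\le k\le d$,
$$\mathrm{FR}_{\rm blind}(k,\varepsilon)\asymp\min\Big\{1,\ \varepsilon\sqrt{\frac kd},\ \frac{k^{3/2}}d\Big\}\qquad\text{for }\varepsilon\ge 1/d,\tag{1}$$
$$\mathrm{FR}_{\rm informed}(k,\varepsilon)\asymp\min\Big\{1,\ \frac{k^{3/2}\log d}d\Big\}\qquad\text{for }\varepsilon\ge3d^{3/10}.\tag{2}$$
The upper bounds hold for all $k\ge1$ and all budgets. Large constant multiples of the critical dimensions give fooling rates arbitrarily close to one.

**Some consequences.** By (1), the scaling $\varepsilon\sqrt{k/d}$ does not need smoothness. In the worst case, however, it saturates at $\varepsilon\asymp k/\sqrt d$, and a larger budget gains only a constant factor. At $k\asymp d^{2/3}$ a budget of order $d^{1/6}$ suffices, whereas a typical input has norm of order $\sqrt d$.

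By (2), seeing the classifier reduces the worst-case dimension by a factor of only $(\log d)^{2/3}$. At $k=1$, the upper bound gives a compact target for which every line has fooling rate $O(\log d/d)$. Thus the universal perturbations of DGG have no counterpart for entering a compact region.

## 4 Results for blind subspaces

### 4.1 Warm-up: Coordinate subspaces

Let $C=[-a,a]^d$ with $a^d=1/2$. If $|J|=k$, then $\mu(C+\mathbb R^J)=a^{d-k}$, so $\mathrm{FR}_C(\mathbb R^J;\infty)=2^{k/d}-1$. An attacker restricted to a fixed set of pixels therefore needs $\Omega(d)$ of them. General subspaces do polynomially better.

### 4.2 Main result for random subspaces

**Theorem 1.** *Let $V$ be a uniformly random $k$-dimensional subspace.*

*(A) If $k\ge K\log d$ and $\varepsilon\ge1/d$, then every $C\in\mathcal C$ satisfies*
$$\mathbb E_V\mathrm{FR}_C(V;\varepsilon)\ge c\min\{1,\varepsilon\sqrt{k/d},k^{3/2}/d\}.$$

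*(B) Let $0<\eta<1/2$ and $\eta\le\mu(C)\le1-\eta$. If $k\ge K_\eta d^{2/3}$ and $\varepsilon\ge K_\eta\sqrt{d/k}$, then $\mathbb E_V\mathrm{FR}_C(V;\varepsilon)\ge1-\eta$.*

The proof converts sensitivity to noise into an attack. Let $\rho:\mathbb R\to[-1,1]$ be the folding map, which is $4$-periodic, equals the identity on $[-1,1]$, and satisfies $\rho(2-x)=\rho(x)$. We apply it coordinatewise. For $s\in(0,\infty)^d$ define
$$P_sg(x)=\mathbb E\,g(\rho(x+s\odot Z)),\qquad \mathrm{NS}_s(C)=\mathbb P\big(X\notin C,\ \rho(X+s\odot Z)\in C\big).$$
Let $V_s$ be the range of $\mathrm{diag}(s)G$, where $G$ is a $d\times k$ standard Gaussian matrix. If all $s_i$ are equal, then $V_s$ is uniformly random. Put $\delta_k=1200e^{-k/1200}$.

**Proposition 1 (From noise to subspaces).** *Let $k\ge576$, $A\ge1$ and $p=\mu(C)\in(0,1)$. Suppose that*
$$A\|s\|_\infty\le\sqrt k,\qquad A\|s\|_1\le k^{3/2}/600,\qquad \varepsilon\ge A\big(\|s\|/\sqrt k+2\|s\|_\infty\big).\tag{3}$$
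*Then*
$$\mathbb E\,\mu(C_{V_s}^\varepsilon\setminus C)\ge c\,(\mathrm{NS}_s(C)-\delta_k),\tag{4}$$
$$\mathbb E\,\mu(Q\setminus C_{V_s}^\varepsilon)\le p^{-1}\big(\|P_s1_C-p\|_{L^2(\mu)}+576A^{-2}+2\delta_k\big).\tag{5}$$

In words, $k$ dimensions can imitate any reflected noise whose standard deviations sum to $ck^{3/2}$. The proofs are in Appendices A and B.

### 4.3 A matching upper bound

**Proposition 2 (Total range of a subspace).** *For every $k$-dimensional subspace $V$ there are weights $w_i\ge0$ with $\sum_iw_i=k$ such that, for every nonempty $T\subseteq[d]$,*
$$\mathbb P\Big(\exists v\in V:\ X+v\in Q,\ \min_{i\in T}(X_i+v_i)\le0\ \Big|\ \min_{i\in T}X_i>0\Big)\le128\sqrt k\sum_{i\in T}w_i.$$

**Theorem 2.** *For all $k$ and $\varepsilon$, we have $\mathrm{FR}_{\rm blind}(k,\varepsilon)\le\min\{\varepsilon\sqrt{k/d},\ 128k^{3/2}/d\}$.*

The bound already holds when the classifier is restricted to the half-cubes $\{x\in Q:x_i\le0\}$. See Appendix C for both proofs.

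## 5 Results for informed subspaces

### 5.1 Main result

**Theorem 3.** *Let $\varepsilon\ge3d^{3/10}$.*

*(A) If $k\ge K\log d$, then for every $C\in\mathcal C$ there is a $k$-dimensional subspace $V$ with*
$$\mathrm{FR}_C(V;\varepsilon)\ge c\min\{1,k^{3/2}\log d/d\}.$$

*(B) Let $0<\eta<1/2$ and $\eta\le\mu(C)\le1-\eta$. If $k\ge K_\eta(d/\log d)^{2/3}$, then there is a $k$-dimensional subspace $V$ with $\mathrm{FR}_C(V;\varepsilon)\ge1-\eta$.*

The subspace is the sum of a few influential coordinate axes and a random subspace $V_s$ whose scales $s_i$ are heavy-tailed. The proof is in Appendix D.

### 5.2 A matching upper bound from a ReLU network

Let $m$ be the largest integer with $m2^{m-1}\le d$. Choose $2^{m-1}$ disjoint sets $T\subseteq[d]$ of size $m$, called tribes, and put
$$f(x)=\max\Big\{\max_T\min_{i\in T}x_i,\ \|x\|_\infty-1\Big\},\qquad C=\{f\le0\}.\tag{6}$$
This function is computed by a ReLU network of size $O(d)$, and $\|\nabla f\|=1$ almost everywhere.

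**Theorem 4.** *The region (6) belongs to $\mathcal C$. Every subspace $V$, of any dimension $k\ge1$, satisfies $\mathrm{FR}_C(V;\infty)\le Kk^{3/2}\log d/d$.*

See Appendix C for the proof.

## 6 Results for log-concave data

A distribution is *isotropic log-concave* if it has mean zero, identity covariance, and density $e^{-U}$ with $U$ convex.

**Theorem 5.** *Let $\mu$ be isotropic log-concave, let $0<\eta<1/2$, and let $C$ be closed with $\eta\le\mu(C)\le1-\eta$. If*
$$k\ge K_\eta d^{2/3}(\log d)^{1/3}\quad\text{and}\quad\varepsilon\ge K_\eta\sqrt{d/k},$$
*then a uniformly random $k$-dimensional subspace satisfies $\mathbb E_V\mathrm{FR}_C(V;\varepsilon)\ge1-\eta$.*

The uniform measure on $\sqrt3\,Q$ is isotropic. By Theorem 4, the exponent $2/3$ cannot be lowered, even with an informed subspace and unlimited budget. The proof, in Appendix E, uses the recent resolution of the Kannan–Lovász–Simonovits conjecture. Theorems 1–4 do not depend on it.

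## 7 Concluding remarks

Every classifier on the cube has LDAPs, but the dimension they require can be as large as $(d/\log d)^{2/3}$. When far fewer dimensions suffice against a particular model, the reason must lie in that model or its data, for instance in the gradient alignment studied by DGG.

Our attacks are existence statements, and we make no claim about efficiency. Our upper bounds do not cover attacks that clip the perturbed input, since clipping moves the perturbation out of $V$. We leave open the lower bounds for $k<K\log d$, the informed rate at small budgets, and whether the logarithm in Theorem 5 is needed.

---

# Appendix

## A Proof of Proposition 1: From noise to subspaces

### A.1 Auxiliary lemmas

We use the following theorem of Neeman (2014). Let $Z_1,\dots,Z_N$ be jointly Gaussian standard vectors in $\mathbb R^d$ with $\mathrm{Cov}(Z_i,Z_j)=m_{ij}I$ and all $m_{ij}\ge0$. Among measurable sets $E_i$ of prescribed Gaussian measures, $\mathbb P(Z_i\in E_i\ \forall i)$ is maximized by parallel half-spaces.

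**Lemma 1.** *Let $C\subseteq\mathbb R^d$ be closed and $\sigma\in(0,\infty)^d$. Suppose that $\mathbb P(x+\sigma\odot Z\in C)\ge e^{-k/32}$ and $\varepsilon\ge\|\sigma\|+2\sqrt k\|\sigma\|_\infty$. Then $\mathbb P(x\in C^\varepsilon_{V_\sigma})\ge1-2e^{-k/100}$.*

*Proof.* Let $E=\{z:x+\sigma\odot z\in C\}$. Its Gaussian measure is at least $\Phi(-\sqrt k/4)$. Let $a$ range over the unit vectors $1_S/\sqrt{|S|}$, for nonempty $S\subseteq[k]$. The vectors $Ga$ are standard Gaussian and have cross-covariances $\langle a,a'\rangle I$ with $\langle a,a'\rangle\ge0$. Apply Neeman's theorem to the complement of $E$. With $g$ standard Gaussian in $\mathbb R^k$,
$$\mathbb P(Ga\notin E\ \forall a)\le\mathbb P\big(\max_a\langle g,a\rangle\le\sqrt k/4\big)\le\mathbb P\Big(\frac1{\sqrt k}\sum_j(g_j)_+\le\frac{\sqrt k}4\Big)\le e^{-k/100}.$$
The last step is Gaussian concentration for a $1$-Lipschitz function with mean $\sqrt{k/(2\pi)}$.

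Chevet's inequality gives $\mathbb E\|\mathrm{diag}(\sigma)G\|_{op}\le\|\sigma\|+\sqrt k\|\sigma\|_\infty$. By concentration, this operator norm exceeds $\varepsilon$ with probability at most $e^{-k/2}$. Outside the two exceptional events, some $v=\sigma\odot Ga$ is an admissible perturbation with $x+v\in C$. ∎

The functions $e_0=1$ and $e_j(x)=\sqrt2\cos(\pi j(x+1)/2)$, $j\ge1$, satisfy $e_j\circ\rho=e_j$. Their tensor products $e_m$, $m\in\mathbb Z_{\ge0}^d$, form an orthonormal basis of $L^2(\mu)$, and
$$P_se_m=\lambda_m(s)e_m,\qquad\lambda_m(s)=\exp\Big(-\frac{\pi^2}8\sum_im_i^2s_i^2\Big).$$
Thus $P_s$ is self-adjoint and positive semidefinite, and it preserves $\mu$. Moreover,
$$\mathrm{NS}_s(C)=\sum_{m\ne0}(1-\lambda_m(s))\,\widehat{1_C}(m)^2.\tag{7}$$
Let $Y=\rho(X+s\odot Z)$. For Lipschitz $\psi$, the inequality $1-e^{-a}\le a$ gives
$$\mathbb E(\psi(X)-\psi(Y))^2=2\sum_m(1-\lambda_m(s))\hat\psi(m)^2\le\sum_is_i^2\,\mathbb E(\partial_i\psi(X))^2.\tag{8}$$

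The next lemma bounds the cost of staying in the cube without reflection.

**Lemma 2.** *For $\sigma\in(0,1]^d$ there is $\chi:Q\to(0,\infty)$ with $\mathbb E\chi(X)\le e^{3\|\sigma\|_1}$ such that, for all $C\subseteq Q$ and $x\in Q$,*
$$(P_\sigma1_C(x))^2\le\chi(x)\,\mathbb P(x+\sigma\odot Z\in C).$$

*Proof.* Consider first $d=1$. The density of $\rho(x+\sigma Z)$ is $n(x,y)=\sum_{\rho(y')=y}\varphi_\sigma(y'-x)$. The preimages of $y$ other than $y$ itself form four sequences. In each, the $j$th term ($j\ge0$) is at distance at least $|y-x|+4j$ from $x$. Hence
$$1\le\frac{n(x,y)}{\varphi_\sigma(y-x)}\le1+4\sum_{j\ge0}e^{-8j^2}\le6.$$
Put $\chi(x)=\int_{-1}^1n(x,y)^2/\varphi_\sigma(y-x)\,dy$. Writing $n^2/\varphi_\sigma=n+(n/\varphi_\sigma)(n-\varphi_\sigma)$ gives $\chi(x)\le1+6\,\mathbb P(|x+\sigma Z|>1)$. Since $\mathbb P(|X+\sigma Z|>1)\le\sigma/2$, we obtain $\mathbb E\chi(X)\le1+3\sigma$.

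In dimension $d$, take the product of these functions and apply Cauchy–Schwarz to $\int_Cn(x,y)\,dy$. ∎

### A.2 Proof of Proposition 1

Set $\sigma=As/\sqrt k$. Then $V_\sigma=V_s$, and (3) says that $\|\sigma\|_\infty\le1$, $\|\sigma\|_1\le k/600$ and $\varepsilon\ge\|\sigma\|+2\sqrt k\|\sigma\|_\infty$.

Let $u=\Phi^{-1}(P_\sigma1_C)$. The function $P_\sigma1_C$ is the Gaussian smoothing of the indicator of $\rho^{-1}(C)$. The standard Lipschitz bound for Gaussian smoothing (e.g. Salman et al., 2019), after rescaling coordinates, gives
$$\sum_i\sigma_i^2(\partial_iu)^2\le1.\tag{9}$$
Put $t=\sqrt k/12\ge2$, and define subsets of $Q$ by
$$B_1=\{\chi>e^{k/64}\},\qquad B_2=C\cap\{u<-t/2\},\qquad F=\{u\ge-t\}\setminus(C\cup B_1),\qquad D=Q\setminus(C\cup F).$$

*The sets $B_1$ and $B_2$ are small.* Markov's inequality gives $\mu(B_1)\le e^{k/200-k/64}\le e^{-k/100}$. The spectral decomposition of $P_\sigma$ gives
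$$\mu(B_2)^2\le\langle1_{B_2},P_\sigma1_{B_2}\rangle\le\langle1_{B_2},P_\sigma1_C\rangle\le\Phi(-t/2)\,\mu(B_2).$$
Hence $\mu(B_2)\le e^{-k/1152}$.

*Points of $F$ are fooled.* For $t\ge2$ we have $\Phi(-t)\ge e^{-t^2}$. By Lemma 2, every $x\in F$ satisfies
$$\mathbb P(x+\sigma\odot Z\in C)\ge e^{-k/72-k/64}\ge e^{-k/32}.$$
Lemma 1 then gives
$$\mathbb P(x\in C_{V_s}^\varepsilon)\ge1-2e^{-k/100}\ge1/2\qquad(x\in F).\tag{10}$$

*The noise rarely moves $D$ to $C$.* Let $\psi$ equal $0$ where $u\le-t$, equal $1$ where $u\ge-t/2$, and be affine in $u$ in between. The band $\{-t<u<-t/2\}$ lies in $F\cup B_1\cup B_2$. By (8) and (9),
$$\mathbb E(\psi(X)-\psi(Y))^2\le\frac k{A^2}\cdot\frac4{t^2}\,\mu(F\cup B_1\cup B_2)=\frac{576}{A^2}\,\mu(F\cup B_1\cup B_2).$$
We have $\psi=0$ on $D\setminus B_1$ and $\psi=1$ on $C\setminus B_2$. Both $X$ and $Y$ have law $\mu$, so
$$\mathbb P(X\in D,\ Y\in C)\le576A^{-2}\mu(F)+\delta_k.\tag{11}$$

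Adding the event $X\in F$ to (11) gives $\mathrm{NS}_s(C)\le577\mu(F)+\delta_k$. Together with (10), this proves (4).

For (5), note that
$$\mathbb P(X\in D,\ Y\in C)=\langle1_D,P_s1_C\rangle\ge p\mu(D)-\|P_s1_C-p\|_{L^2(\mu)}.$$
Also, (10) gives $\mathbb E\mu(Q\setminus C^\varepsilon_{V_s})\le\mu(D)+2e^{-k/100}$. Combining these with (11) proves (5). ∎

## B Proof of Theorem 1: Blind subspaces

Here a scalar $s$ stands for the vector $(s,\dots,s)$, and $p=\mu(C)$.

**Lemma 3.** *For $0<s\le1$, we have $\mathrm{NS}_s(C)\ge sp(1-p)/3$.*

*Proof.* We use a subadditivity argument in the style of Kindler and O'Donnell (2012). Let $\tilde X$ be uniform on $(\mathbb R/4\mathbb Z)^d$, and put $Y_j=\rho(\tilde X+jsZ)$ with a single $Z$. Each pair $(Y_j,Y_{j+1})$ has the law of $(X,\rho(X+sZ))$, and $(Y_0,Y_n)$ has the law of $(X,\rho(X+nsZ))$. A union bound gives $\mathrm{NS}_{ns}(C)\le n\,\mathrm{NS}_s(C)$.

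Take $n=\lceil1/s\rceil\le2/s$. Since $e^{-\pi^2/8}<1/3$, (7) gives $\mathrm{NS}_{ns}(C)\ge\frac23p(1-p)$. ∎

*Proof of (A).* Let $r=\min\{1,\varepsilon\sqrt{k/d},k^{3/2}/d\}$, and take $s=r/600$ and $A=1$. Then (3) holds. Lemma 3 and (4) give $\mathbb E\,\mathrm{FR}_C(V;\varepsilon)\ge c(r/9600-\delta_k)$. Since $r\ge d^{-3/2}$ and $k\ge K\log d$, the term $\delta_k$ is at most $r/20000$ when $K$ is large.

*Proof of (B).* Take $s=A$, so that $\|P_s1_C-p\|_{L^2(\mu)}\le e^{-A^2}$. Condition (3) holds as soon as $k\ge\max\{A^4,(600A^2d)^{2/3}\}$ and $\varepsilon\ge3A^2\sqrt{d/k}$. By (5),
$$1-\mathbb E\,\mathrm{FR}_C(V;\varepsilon)\le\eta^{-2}\big(e^{-A^2}+576A^{-2}+2\delta_k\big).$$
Choose $A$ and then $K_\eta$ large enough that the right side is at most $\eta$. ∎

## C Proofs of Proposition 2 and Theorems 2 and 4: Upper bounds

### C.1 Additional notations

Fix a $k$-dimensional subspace $V$. By the theorem of Lewis (1978) for subspaces of $\ell_1^d$, there are unit vectors $u_i\in\mathbb R^k$ and weights $w_i\ge0$ such that
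$$V=\{(w_i\langle u_i,y\rangle)_{i\le d}:y\in\mathbb R^k\},\qquad\sum_iw_iu_iu_i^\top=I_k.$$
Taking traces gives $\sum_iw_i=k$. Cauchy–Schwarz then gives
$$\sum_iw_i|\langle u_i,r\rangle|\le\sqrt k\,\|r\|\qquad(r\in\mathbb R^k).\tag{12}$$
For $T\subseteq[d]$, let $w(T)=\sum_{i\in T}w_i$ and
$$S_T=\{y\in\mathbb R^k:|X_i+w_i\langle u_i,y\rangle|\le1\text{ for all }i\notin T\}.$$
This random set contains $0$ and is independent of $(X_i)_{i\in T}$.

### C.2 The width of a random slice

**Lemma 4.** *If $w(T)\le1/2$, then $\mathbb E\sup_{y\in S_T}\langle u,y\rangle\le128\sqrt k$ for every unit vector $u$.*

*Proof.* We write $u$ as a nonnegative combination of constraint normals, favouring constraints that are nearly tight. The combination is produced by random projections onto half-spaces, as in the method of Leventhal and Lewis (2010). All indices below satisfy $i\notin T$ and $w_i>0$. Note that $M=\sum_iw_iu_iu_i^\top\succeq I_k/2$.

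*Step 1: Coupling.* Give each pair $(i,\zeta)$, $\zeta=\pm1$, an independent Poisson clock of rate $w_i$. Let $\tau_i$ be the first time that either clock of $i$ rings, and let $\zeta_i$ be its sign. The variables $\zeta_ie^{-2w_i\tau_i}$ are independent and uniform on $[-1,1]$, so we may take them to be the $X_i$.

For $y\in S_T$ and a ring of $(i,\zeta)$ at time $t$,
$$\langle\zeta u_i,y\rangle\le\frac{1-\zeta X_i}{w_i}\le2t+\frac2{w_i}1_{\{\tau_i<t\}}.\tag{13}$$
Indeed, at the first ring $1-\zeta X_i=1-e^{-2w_it}\le2w_it$, and at any ring $1-\zeta X_i\le2$.

*Step 2: A contracting process.* Start from $r_0=u$. At each ring of $(i,\zeta)$, replace $r$ by
$$\pi_{i,\zeta}(r)=r-\langle\zeta u_i,r\rangle_+\,\zeta u_i.$$
For real $a,a'$ we have $(a_+-a'_+)^2+(a_--a'_-)^2\le(a-a')^2$. It follows that
$$\sum_{\zeta=\pm1}\big(\|r-r'\|^2-\|\pi_{i,\zeta}(r)-\pi_{i,\zeta}(r')\|^2\big)\ge\langle u_i,r-r'\rangle^2.$$
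Hence two trajectories driven by the same clocks satisfy
$$\frac d{dt}\mathbb E\|r_t-r_t'\|^2\le-\mathbb E\langle r_t-r_t',M(r_t-r_t')\rangle\le-\frac12\mathbb E\|r_t-r_t'\|^2,$$
and so
$$\mathbb E\|r_t-r_t'\|\le e^{-t/4}\|r_0-r_0'\|.\tag{14}$$
Taking $r_0'=0$ gives $\mathbb E\|r_t\|\le e^{-t/4}$. Since $\|r_t\|$ is nonincreasing, $r_t\to0$ almost surely.

*Step 3: The bound for the supremum.* Telescoping gives
$$u=\sum_{(t,i,\zeta)}\langle\zeta u_i,r_{t-}\rangle_+\,\zeta u_i,$$
where the sum is over all rings. Take the inner product with $y\in S_T$ and apply (13). The resulting bound does not depend on $y$. Let $N_i(t)$ count the rings of $i$ before time $t$, so that $1_{\{\tau_i<t\}}\le N_i(t)$. The compensation formula for the clocks yields
$$\mathbb E\sup_{y\in S_T}\langle u,y\rangle\le\int_0^\infty\Big(2t\sum_iw_i\,\mathbb E|\langle u_i,r_t\rangle|+2\sum_i\mathbb E\big[N_i(t)|\langle u_i,r_t\rangle|\big]\Big)dt.\tag{15}$$
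By (12), the first sum is at most $\sqrt ke^{-t/4}$.

*Step 4: Repeated rings.* The Mecke formula (Last and Penrose, 2017, Chapter 4) gives
$$\mathbb E\big[N_i(t)|\langle u_i,r_t\rangle|\big]=w_i\sum_\zeta\int_0^t\mathbb E|\langle u_i,r_t^{(t',i,\zeta)}\rangle|\,dt',$$
where $r^{(t',i,\zeta)}$ is the trajectory with an extra ring of $(i,\zeta)$ inserted at time $t'$. This ring moves the trajectory by the distance $\langle\zeta u_i,r_{t'}\rangle_+$. Applying (14) from time $t'$ onward,
$$\mathbb E|\langle u_i,r_t^{(t',i,\zeta)}\rangle|\le\mathbb E|\langle u_i,r_t\rangle|+e^{-(t-t')/4}\,\mathbb E\langle\zeta u_i,r_{t'}\rangle_+.$$
Sum over $i$ and $\zeta$ with weights $w_i$, and use (12). The second sum in (15) is then at most
$$\int_0^t\big(2\sqrt ke^{-t/4}+\sqrt ke^{-t/4}\big)dt'=3t\sqrt ke^{-t/4}.$$
Therefore (15) is at most $8\sqrt k\int_0^\infty te^{-t/4}dt=128\sqrt k$. ∎

### C.3 Proof of Proposition 2

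If $w(T)>1/2$, the bound exceeds one. Otherwise put $R_i=w_i\sup_{y\in S_T}\langle-u_i,y\rangle\ge0$ for $i\in T$. The event in question forces $X_i\le R_i$ for some $i\in T$. Under the conditioning, these $X_i$ are uniform on $[0,1]$ and independent of $S_T$, whose law is unchanged. By Lemma 4, the conditional probability is at most $\sum_{i\in T}\mathbb ER_i\le128\sqrt k\,w(T)$. ∎

### C.4 Proof of Theorem 2

Let $C_i=\{x\in Q:x_i\le0\}$, and fix $V$. Proposition 2 with $T=\{i\}$ gives $\mathrm{FR}_{C_i}(V;\varepsilon)\le128\sqrt k\,w_i$.

Let $\alpha_i$ be the length of the orthogonal projection of the $i$th basis vector on $V$. A perturbation of norm at most $\varepsilon$ changes $x_i$ by at most $\varepsilon\alpha_i$, so $\mathrm{FR}_{C_i}(V;\varepsilon)\le\varepsilon\alpha_i$. Since $\sum_iw_i=\sum_i\alpha_i^2=k$,
$$\frac1d\sum_i\mathrm{FR}_{C_i}(V;\varepsilon)\le\min\{\varepsilon\sqrt{k/d},\ 128k^{3/2}/d\}.$$
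Average over $V\sim\nu$ and choose the best $i$. ∎

### C.5 Proof of Theorem 4

We have $\mu(C)=(1-2^{-m})^{2^{m-1}}\in[1/2,e^{-1/2}]$, so $C\in\mathcal C$.

A point of $Q\setminus C$ has a tribe whose coordinates are all positive. To reach $C$, the attacker must make one of them nonpositive while staying in $Q$. By Proposition 2 and the disjointness of the tribes,
$$\mu(C_V^\infty\setminus C)\le\sum_T2^{-m}\cdot128\sqrt k\,w(T)\le128\cdot2^{-m}k^{3/2}.$$
The maximality of $m$ gives $2^{-m}<(m+1)/d\lesssim\log d/d$. Dividing by $1-\mu(C)\ge1/4$ finishes the proof. ∎

## D Proof of Theorem 3: Informed subspaces

### D.1 Small influences imply sensitivity to heavy-tailed noise

For $0<t\le1$, let
$$s_i=\min\{1,(t/\xi_i)^2\},\qquad\xi_1,\dots,\xi_d\text{ independent and uniform on }(0,1).\tag{16}$$
Then $\mathbb Es_i\le2t$, and hence $\mathbb Ee^{s_i}\le1+4t$. Markov's inequality gives
$$\mathbb P(\|s\|_1>5td)\le e^{-td}.\tag{17}$$

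**Lemma 5.** *There is an absolute constant $c_1>0$ with the following property. Let $E\subseteq Q$ be compact with $q=\mu(E)$. Suppose that $\mu((E+\mathbb R^{\{i\}})\setminus E)\le d^{-3/5}$ for all $i$. Then, for $s$ as in (16),*
$$\mathbb E_s\mathrm{NS}_s(E)\ge(1-d^{-c_1t})\big(q(1-q)-4d^{-1/40}\big),\tag{18}$$
$$\mathbb E_s\|P_s1_E-q\|_{L^2(\mu)}^2\le d^{-c_1t}+4d^{-1/40}.\tag{19}$$

*Proof.* Write $|m|_*=\sum_i\sqrt{m_i}$ and $g=1_E$. All function norms in this proof are taken in $L^p(\mu)$.

*Step 1: Hypercontractivity.* Fix $b$ with $2\sum_{j\ge1}e^{-2b\sqrt j}\le1/7$, and define $He_m=e^{-b|m|_*}e_m$. In one dimension, consider a function $a+h$ with $a$ constant and $\mathbb Eh=0$. Then $Hh$ has mean zero, and $|Hh|\le B:=\|h\|_2/\sqrt7$ by Cauchy–Schwarz. Convexity and Bonami's two-point inequality give
$$\mathbb E|a+Hh|^8\le\tfrac12\big(|a+B|^8+|a-B|^8\big)\le(a^2+7B^2)^4=\|a+h\|_2^8.$$
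Thus $H$ is a contraction from $L^2$ to $L^8$. This property tensorizes by Minkowski's inequality. By duality, $H$ is a contraction from $L^{8/7}$ to $L^2$ in every dimension.

*Step 2: Low frequencies carry little weight.* Let $\mathbb E_i$ denote averaging over the $i$th coordinate, and let $L_ig=g-\mathbb E_ig$. Then $|L_ig|\le1$ and
$$\|L_ig\|_1=2\,\mathbb E[(1-g)\,\mathbb E_ig]\le2d^{-3/5},$$
because $\mathbb E_ig$ vanishes outside $E+\mathbb R^{\{i\}}$. Step 1 gives
$$\sum_{m\ne0}e^{-2b|m|_*}\hat g(m)^2\le\sum_i\|HL_ig\|_2^2\le d\,(2d^{-3/5})^{7/4}\le4d^{-1/20}.$$
So the frequencies with $0<|m|_*\le\log d/(80b)$ have total weight at most $4d^{-1/40}$.

*Step 3: High frequencies are damped.* We claim that $\mathbb Ee^{-\pi^2j^2s_i^2/8}\le e^{-t\sqrt j/2}$ for every integer $j\ge1$.

- If $t\sqrt j\le1$, then $js_i\ge1$ with probability at least $t\sqrt j$. The expectation is therefore at most $1-t\sqrt j/2$.
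- If $t\sqrt j>1$, then $s_i\ge t^2$ gives $j^2s_i^2\ge(t\sqrt j)^4\ge t\sqrt j$.

By independence, $\mathbb E_s\lambda_m(s)\le e^{-t|m|_*/2}$. For $|m|_*>\log d/(80b)$ this is at most $d^{-c_1t}$, where $c_1=1/(160b)$.

Now (18) follows from (7) and Step 2. The bound (19) follows in the same way, using $\lambda_m^2\le\lambda_m\le1$. ∎

### D.2 Proof of Theorem 3

Since $k\le d$, taking $K$ or $K_\eta$ large forces both $k$ and $d$ to be large. Put $\ell=\lfloor k/2\rfloor$. It suffices to find a subspace of dimension at most $k$.

*Greedy stage.* Write $C^J=(C+\mathbb R^J)\cap Q$. Start with $J=\emptyset$. While $|J|<\ell$ and some coordinate increases $\mu(C^J)$ by more than $d^{-3/5}$, add it to $J$. At the end $|J|\le d^{3/5}$. Every point of $E:=C^J$ can therefore be moved into $C$ along $\mathbb R^J$ with budget $2d^{3/10}$. For any subspace $V'$,
$$E^{\varepsilon'}_{V'}\subseteq C^\varepsilon_{\mathbb R^J+V'},\qquad\text{where }\varepsilon'=d^{3/10}.\tag{20}$$
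If $|J|<\ell$ at the end, then $E$ satisfies the hypothesis of Lemma 5. Let $q=\mu(E)$.

*Random stage.* For a fixed $A\ge1$, draw $s$ from (16) with
$$t=\min\{1,\ \ell^{3/2}/(3000Ad)\}.$$
By (17), the event $\mathcal G=\{\|s\|_1\le5td\}$ fails with probability at most $e^{-\ell/(3000A)}$. On $\mathcal G$ we have $A\|s\|_1\le\ell^{3/2}/600$, $\|s\|_\infty\le1$ and $\|s\|^2\le\|s\|_1\le\ell^{3/2}$. Thus (3) holds in dimension $\ell$ with budget $\varepsilon'$, provided that $\ell\ge A^2$ and $A(d^{1/4}+2)\le d^{3/10}$.

*Proof of (A).* Let $r=\min\{1,k^{3/2}\log d/d\}$. If $|J|=\ell$, then $\ell\le d^{3/5}$ and
$$\mu(E\setminus C)\ge\ell d^{-3/5}\gtrsim\ell d^{-7/10}\log d\gtrsim r.$$
If $q\ge7/8$, then $\mu(E\setminus C)\ge1/8$. In either case $V=\mathbb R^J$ suffices.

Otherwise $1/4\le q\le7/8$ and Lemma 5 applies. Take $A=1$. For large $d$, (18) gives
$$\mathbb E_s\mathrm{NS}_s(E)\gtrsim\min\{1,t\log d\}\gtrsim r.$$
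Hence some $s\in\mathcal G$ has $\mathrm{NS}_s(E)\ge cr-e^{-\ell/3000}$. Since $r\ge1/d$ and $k\ge K\log d$, both $e^{-\ell/3000}$ and $\delta_\ell$ are negligible compared with $r$. By (4), some $\ell$-dimensional $V'$ satisfies $\mu(E^{\varepsilon'}_{V'}\setminus E)\gtrsim r$. Conclude with (20).

*Proof of (B).* Here $\ell>d^{3/5}$, so Lemma 5 applies. We may assume $q<1$. We also have $q\ge\eta$ and $\mathbb P(\mathcal G)\ge1/2$. By (19), some $s\in\mathcal G$ satisfies $\|P_s1_E-q\|_2^2\le2d^{-c_1t}+8d^{-1/40}$. By (5) and (20), some $V=\mathbb R^J+V'$ then satisfies
$$1-\mathrm{FR}_C(V;\varepsilon)\le\eta^{-2}\Big(\big(2d^{-c_1t}+8d^{-1/40}\big)^{1/2}+576A^{-2}+2\delta_\ell\Big).$$
First choose $A$ large in terms of $\eta$. The assumption on $k$ gives $t\log d\ge\min\{\log d,\ cK_\eta^{3/2}/A\}$. For large $K_\eta$, the right side above is therefore at most $\eta$. ∎

## E Proof of Theorem 5: Log-concave data

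### E.1 Known results and additional notations

Let $X\sim\mu$ be isotropic with log-concave density $f=e^{-U}$, and put $h=\mathbb EU(X)$. We use three known results.

1. For locally Lipschitz $g$, $\mathrm{Var}\,g(X)\le K\,\mathbb E\|\nabla g(X)\|^2$ (Bizeul, Klartag and Lehec, 2026, Theorem 1.1).
2. Every finite, nonnegative, convex, positively homogeneous function $N$ satisfies $\mathbb EN(Z)\le K\sqrt{\log d}\,\mathbb EN(X)$. This is Theorem 1.5 of Bizeul and Klartag (2025), combined with item 1.
3. $\mathrm{Var}\,U(X)\le d$ (see Fradelizi et al., 2016).

Fix $0<\tau\le1$. Let $W=X+\tau Z$, with density $f_\tau$, and let $\mu_w$ be the conditional law of $X$ given $W=w$. Its density is $f(x)\varphi_\tau(w-x)/f_\tau(w)$. This is the pair of variables used in the proximal sampler of Lee et al. (2021).

Put $\beta=\eta^2/2$ and $L=2/\sqrt\beta$. Item 3 gives
$$\mathbb P(|U(X)-h|>L\sqrt d)\le\beta/4\le1/32.\tag{21}$$

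### E.2 Auxiliary lemmas

**Lemma 6.** *If $\mu(E)\ge\beta/2$, then $\mu_W(E)\ge e^{-K_\eta/\tau^2}$ with probability at least $15/16$.*

*Proof.* We may assume $\mu(E)<1$. Put $a(w)=\sqrt{2\log(1/\mu_w(E))}$, and let $\Delta$ be the mean of $\mu_w(\cdot\mid E)$ minus the mean of $\mu_w$. Differentiation gives $\nabla\log\mu_w(E)=\Delta/\tau^2$.

By the Brascamp–Lieb variance inequality, every exponential tilt of $\mu_w$ has covariance at most $\tau^2I$. So the centered Laplace transform of $\mu_w$ at $\theta$ is at most $e^{\tau^2\|\theta\|^2/2}$. Jensen's inequality on $E$ gives
$$\mu_w(E)\,e^{\langle\theta,\Delta\rangle}\le e^{\tau^2\|\theta\|^2/2}.$$
Optimizing over $\theta$ gives $\|\Delta\|\le\tau a(w)$. Hence $\|\nabla a\|\le1/\tau$.

Item 1 and the Gaussian Poincaré inequality now give $\mathrm{Var}\,a(W)\le K/\tau^2$. Since $\mathbb E\mu_W(E)\ge\beta/2$, we have $a(W)\le\sqrt{2\log(4/\beta)}$ with probability at least $\beta/4$. Chebyshev's inequality then gives $\mathbb Ea(W)\le K_\eta/\tau$. A second application gives $a(W)\le K_\eta/\tau$ with probability at least $15/16$. ∎

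**Lemma 7.** *With probability at least $1/2$,*
$$e^hf_\tau(W)\ge\tfrac14\exp\big(-L\sqrt d-K\tau d\sqrt{\log d}\big).$$

*Proof.* The convex set $\Omega=\{U\le h+L\sqrt d\}$ has volume at most $e^{h+L\sqrt d}$. Jensen's inequality gives $U(0)\le h$. As $U$ is continuous near the barycenter, $0$ is an interior point of $\Omega$. Let $N$ be the gauge of $\Omega$.

For $r\ge1$, convexity gives $U(x/r)\le h+(U(x)-h)/r$. Therefore
$$N(x)\le\max\Big\{1,\frac{U(x)-h}{L\sqrt d}\Big\},$$
and item 3 gives $\mathbb EN(X)\le2$.

By item 2, Markov's inequality and (21), with probability at least $3/4$ the point $W$ lies in $\Omega'=(1+K\tau\sqrt{\log d})\,\Omega$. This set has volume at most $v=\exp(h+L\sqrt d+K\tau d\sqrt{\log d})$. Finally, $\mathbb P(W\in\Omega',\ f_\tau(W)<1/(4v))\le1/4$. ∎

### E.3 Proof of Theorem 5

Set $\tau=A/\sqrt k$, where $A$ depends only on $\eta$ and is chosen below. Taking $K_\eta$ large in the theorem ensures $\tau\le1$. Define
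$$D=\{x:\mathbb P(x+\sqrt2\tau Z\in C)<e^{-k/32}\}.$$
We claim that $\mu(D)<\beta$. Suppose otherwise.

Let $C_1=C\cap\{U\ge h-L\sqrt d\}$. By (21), $\mu(C_1)\ge\beta/2$. On $C_1$ we have $1\ge e^{h-L\sqrt d}f$. With $Z'$ an independent copy of $Z$,
$$\begin{aligned}
e^{-k/32}&\ge\mathbb P(X\in D,\ W+\tau Z'\in C)\\
&=\mathbb E\Big[\mu_W(D)\int_C\varphi_\tau(y-W)\,dy\Big]\\
&\ge e^{-L\sqrt d}\,\mathbb E\big[\mu_W(D)\,\mu_W(C_1)\,e^hf_\tau(W)\big].
\end{aligned}$$
The conclusions of Lemma 6 for $D$ and $C_1$, and of Lemma 7, hold simultaneously with probability at least $1/4$. Taking logarithms gives
$$\frac k{32}\le K'_\eta\big(\tau^{-2}+\sqrt d+\tau d\sqrt{\log d}\big)=K'_\eta\Big(\frac k{A^2}+\sqrt d+Ad\sqrt{\frac{\log d}k}\Big),$$
where $K'_\eta$ depends only on $\eta$. Choose $A^2=100K'_\eta$. The inequality then fails for $k\ge K_\eta d^{2/3}(\log d)^{1/3}$ with $K_\eta$ large. This proves the claim.

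Now apply Lemma 1 with all $\sigma_i=\sqrt2\tau$. Every $x\notin D$ lies in $C_V^\varepsilon$ with probability at least $1-2e^{-k/100}$, provided that $\varepsilon\ge3\sqrt2A\sqrt{d/k}$. Hence, for $K_\eta$ large,
$$1-\mathbb E_V\mathrm{FR}_C(V;\varepsilon)\le\frac{\beta+2e^{-k/100}}{\eta}\le\eta.\qquad∎$$
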